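# The Gap That Remains: Input Dimension in Adversarial Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

For networks with bounded spectral norms and bounded entrywise $\ell_1$ norms, Xiao, Sun, Long and Su (2024) proved an adversarial Rademacher complexity bound of the same form as the standard one, with the data norm $B$ replaced by the magnitude $\tilde B$ of adversarial examples. Under an $\ell_p$ attack of radius $\varepsilon$ in dimension $d$, with $p\ge2$, this magnitude can be as large as $B+d^{1/2-1/p}\varepsilon$. No power of $d$ is needed for $\ell_1$-bounded linear predictors, and it was not known whether one is needed for networks.

We show that a power of $d$ is needed, and that it is smaller than the one in $\tilde B$. For $\ell_\infty$ attacks and coordinatewise activations, the optimal factor is $d^{1/4}$, up to logarithms, at every depth $L\ge2$. For two layers it is $\max\{1,d^{1/4-1/p}\}$, so the dimension enters exactly when $p>4$. The lower bound comes from a two-layer ReLU network whose adversarial examples are proofs about information stored in its weights. It separates robust from standard generalization by a polynomial factor within the class studied by Xiao et al.

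## 1 Introduction

Adversarially trained deep neural networks (DNNs) resist attacks far better on training data than on test data (Madry et al., 2018). Khim and Loh (2018) and Yin et al. (2019) proposed to study this difference through the adversarial Rademacher complexity (ARC). Xiao et al. (2024) bounded the ARC of DNNs by the $\ell_1$ version of the bound of Bartlett et al. (2017), with $\tilde B$ in place of $B$. They concluded that robust and standard generalization have nearly the same complexity.

For $\ell_\infty$ attacks, however, $\tilde B$ contains the term $\sqrt d\,\varepsilon$. Three types of earlier results bear on whether this term belongs in the bound.

**Type (I): Lower Bounds without an $\ell_1$ Constraint.** Yin et al. (2019) and Awasthi et al. (2020) proved lower bounds of order $\varepsilon\sqrt{d/n}$ under Euclidean or spectral constraints. Their weight vectors have $\ell_1$ norm $\sqrt d$. A bound that already charges for $\ell_1$ norms absorbs this factor, so these results do not show that it needs $\tilde B$.

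**Type (II): Dimension-Free Bounds for Other Objects.** Yin et al. (2019) removed the power of $d$ for $\ell_1$-bounded linear predictors, and for a surrogate loss of two-layer networks with an $\ell_1$-bounded first layer. Balda et al. (2019) removed it for a compressed network, under a stronger sparsity assumption. None of these results bounds the ARC of the networks themselves.

**Type (III): Robust Loss of DNNs.** The bounds of Wei and Ma (2020), Mustafa et al. (2022) and Xiao et al. (2024, 2026) concern the actual robust loss. Under an $\ell_\infty$ attack, each pays at least $\sqrt d\,\varepsilon$ through the size of the perturbed inputs.

The truth lies strictly between what Types (II) and (III) suggest.

**Table 1.** The least $\alpha\ge0$ for which $\tilde B$ can be replaced by $(B+\varepsilon)d^\alpha$, up to logarithms.

| Activations | Depth | Attack | Xiao et al. (2024) | This paper |
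|---|---|---|---|---|
| coordinatewise | any $L\ge2$ | $p=\infty$ | $\le\frac12$ | $=\frac14$ |
| coordinatewise | $L=2$ | $2\le p\le\infty$ | $\le\frac12-\frac1p$ | $=\max\{0,\frac14-\frac1p\}$ |
| coordinatewise | $L\ge3$ | $2<p<\infty$ | $\le\frac12-\frac1p$ | from $\max\{0,\frac14-\frac1p\}$ to $\frac14-\frac1{2p}$ |
| arbitrary Lipschitz | $L=3$ | $2\le p\le\infty$ | $\le\frac12-\frac1p$ | $=\frac12-\frac1p$ |

### 1.1 Main Result

We consider labels $y\in\{\pm1\}$ and scalar-valued networks
$$f(x)=\sigma_L(W_L\sigma_{L-1}(\cdots\sigma_1(W_1x)\cdots)),\qquad \|W_i\|_\sigma\le s_i,\quad \|W_i\|_1\le a_i .$$
Here $\|\cdot\|_\sigma$ is the spectral norm and $\|\cdot\|_1$ is entrywise. Each $\sigma_i$ is $\rho_i$-Lipschitz, vanishes at $0$ and, except in Proposition 3, acts coordinatewise. The loss $\ell(\cdot,y)$ is $\rho$-Lipschitz with values in $[0,1]$. An example is the ramp loss $\min\{1,\max\{0,1-yf/\gamma\}\}$, for which $\rho=1/\gamma$.

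Fix $p\in[2,\infty]$. The adversarial function class $\tilde{\mathcal H}$ consists of the functions $\tilde h(x,y)=\max_{\|\delta\|_p\le\varepsilon}\ell(f(x+\delta),y)$. Its Rademacher complexity on a sample $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ is
$$\mathcal R(\tilde{\mathcal H}_{|\mathcal S})=\frac1n\,\mathbb E\sup_{\tilde h}\sum_{i=1}^n\xi_i\tilde h(x_i,y_i),$$
where the $\xi_i$ are independent uniform signs. We assume $\|x_i\|_2\le B$ and write
$$\mathcal A=\rho\prod_{i=1}^L\rho_is_i\Big(\sum_{i=1}^L(a_i/s_i)^{2/3}\Big)^{3/2},\qquad \tilde B=B+d^{1/2-1/p}\varepsilon,$$
$$D=\min\{d,n^{2/3}\},\qquad \Lambda=\max\{1,D^{1/4-1/p}\}.$$
The letters $c,C$ denote positive absolute constants. The notation $\tilde{\mathcal O}$ hides a fixed power of $\ln(2n\bar m)$, where $\bar m$ is the largest layer size, including $d$. In this notation, the bound of Xiao et al. (2024) is $\tilde{\mathcal O}(\tilde B\mathcal A/\sqrt n)$.

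**Theorem 1 (Lower Bound).** Let $p\ge4$, $D\ge C$ and $B\ge C\varepsilon\ln^6D$. Consider two-layer ReLU networks of width $\lceil CD\ln D\rceil$ with $s_1=s_2=1$ and $a_1=a_2=\sqrt D$, and the ramp loss with any $\gamma\ge\varepsilon D^{-1/p}$. There is a sample of size $n$ for which
$$\mathcal R(\tilde{\mathcal H}_{|\mathcal S})\ \ge\ \frac{c}{\ln^5D}\cdot\frac{\varepsilon\Lambda\,\mathcal A}{\sqrt n}.$$
There is also a distribution $\mathcal D$ supported on $\{\|x\|_2\le B\}$ for which the expectation of $\sup_{\tilde h}(\mathbb E_{\mathcal D}\tilde h-\mathbb E_{\mathcal S}\tilde h)$ obeys the same lower bound.

**Theorem 2 (Upper Bounds).** Let $2\le p\le\infty$.

(a) At every depth,
$$\mathcal R(\tilde{\mathcal H}_{|\mathcal S})\le\tilde{\mathcal O}\bigg(\frac{\big(\sqrt{B\tilde B}+\varepsilon\Lambda\big)\mathcal A}{\sqrt n}\bigg).$$

(b) If $L=2$ and $\|x_i\|_\infty\le b$ for all $i$, then
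$$\mathcal R(\tilde{\mathcal H}_{|\mathcal S})\le\tilde{\mathcal O}\bigg(\frac{(b+\varepsilon\Lambda)\,\rho\rho_1\rho_2\,a_1s_2}{\sqrt n}\bigg).$$

We may take $b\le B$, and $\rho\rho_1\rho_2a_1s_2\le\mathcal A$. So part (b) replaces $\tilde B$ by $B+\varepsilon\Lambda$, and Theorem 1 shows that $\Lambda$ cannot be lowered.

**Robust versus Standard Generalization.** Take $B=C\varepsilon\ln^6D$ in Theorem 1. The standard Rademacher complexity of the same class on the same sample is $\tilde{\mathcal O}(\varepsilon\mathcal A/\sqrt n)$, by Theorem 2 with attack radius zero. An $\ell_\infty$ attack therefore multiplies the complexity by at least $\min\{d^{1/4},n^{1/6}\}$, up to logarithms.

**Rates in High Dimension.** If $d\ge n^{2/3}$ and $p\ge4$, then $\Lambda/\sqrt n=n^{-1/3-2/(3p)}$. Under $\ell_\infty$ attacks, an $\ell_1$ constraint on the first layer thus does give two-layer networks a rate with no power of $d$. That rate is $n^{-1/3}$, whereas the surrogate loss of Yin et al. (2019) has rate $n^{-1/2}$.

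**The Role of the Activations.** The theorem of Xiao et al. assumes only that the activations are Lipschitz. In that generality, $\tilde B$ is optimal.

**Proposition 3.** Let $2\le p\le\infty$, $d\ge C$ and $n\ge d^2$. If one activation may be an arbitrary $1$-Lipschitz map vanishing at $0$, then there are a three-layer class of width $O(d^2)$, a loss, and a sample with $B=O(\varepsilon\sqrt{\ln d})$ such that
$$\mathcal R(\tilde{\mathcal H}_{|\mathcal S})\ge c\,d^{1/2-1/p}\varepsilon\mathcal A/\sqrt n .$$

### 1.2 Technical Overview

Take $p=\infty$, $n\ge d^{3/2}$ and $t\approx\sqrt d$, and ignore logarithms.

1) For the lower bound, we store $t$ codewords of length about $d$ in $t$ rows of $W_1$. This places $t^3$ bits in a matrix of $\ell_1$ norm $t$. A clean input is the address of one bit. To lower the output, the adversary must write the addressed codeword into the perturbation, together with a proof that the addressed bit equals $1$. One hidden layer can check the proof. The class therefore shatters $t^3$ points at margin $\varepsilon$, which gives complexity $\rho\varepsilon\sqrt{t^3/n}\approx\varepsilon d^{1/4}\mathcal A/\sqrt n$.

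2) For the upper bound, the attack interacts with $W_1$ only through the image of the attack ball. We cover these images as sets. This is cheaper than covering the matrices, because most columns can be discarded while barely moving the image. Once $W_1$ is fixed, the remaining layers have entropy proportional to $\tilde B/\eta$ at accuracy $\eta$, instead of $(\tilde B/\eta)^2$. Finally, the robust loss at $x$ is close to the robust loss at $0$, so only scales $\eta\le B$ matter.

## 2 Preliminaries

We write $\mathbb B_p^d$ for the unit $\ell_p$ ball, $d_H$ for the Euclidean Hausdorff distance, and $\mathcal N(V,\eta,\|\cdot\|)$ for the covering number. Centers may lie outside $V$; moving them into $V$ at most doubles $\eta$. For a standard Gaussian vector $g$, let $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$. Let $\operatorname{rad}(T)=\sup_{z\in T}\|z\|_2$. By the Sudakov–Fernique inequality, $1$-Lipschitz maps do not increase $w$.

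We use four standard inequalities.

**Dudley's Integral** (see Bartlett et al., 2017, Lemma A.5). If $V\subset R\,\mathbb B_2^n$ and $\ln\mathcal N(V,\eta,\|\cdot\|_2)\le R^2/\eta^2$ for all $\eta\ge R/\sqrt n$, then
$$\mathbb E\sup_{v\in V}|\langle\xi,v\rangle|\le CR\ln(2n).\tag{1}$$

**Dual Sudakov Inequality** (Ledoux and Talagrand, 1991, Section 3.3). For every seminorm $|\cdot|$ on $\mathbb R^m$,
$$\ln\mathcal N(\mathbb B_2^m,\eta,|\cdot|)\le C(\mathbb E|g|/\eta)^2.\tag{2}$$

For the next two, let $E$ be a matrix with independent mean-zero entries, each confined to an interval of length $\tau$.

**Chevet's Inequality** (Vershynin, 2018, Theorem 8.7.1). For bounded sets $T$ and $V$,
$$\mathbb E\sup_{z\in T,\,v\in V}\langle v,Ez\rangle\le C\tau\big(w(T)\operatorname{rad}(V)+w(V)\operatorname{rad}(T)\big).\tag{3}$$

**Convex Concentration** (Boucheron et al., 2013, Theorem 6.10). If $F$ is convex and $1$-Lipschitz for the Frobenius norm, then for $u>0$,
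$$\mathbb P\big(F(E)>\mathbb EF(E)+\tau u\big)\le e^{-u^2/2}.\tag{4}$$

**Random Rounding.** Given $W$ with $\|W\|_1\le a$, round each entry independently and without bias to one of the two nearest multiples of $\tau$. Call the result $\hat W=W+E$. Then (3) and (4) apply to $E$, and
$$\mathbb E\|\hat W\|_1\le a,\qquad \mathbb E\|E\|_F^2\le\tau a .\tag{5}$$
There are at most $(3\bar m^2)^{4a/\tau}$ matrices of a given shape with entries in $\tau\mathbb Z$ and $\ell_1$ norm at most $4a$.

## 3 Shattering by Adversarial Function Classes

Fix a sufficiently large even integer $k$, and put $N=2^k$ and $t=\sqrt N$. Let $\Delta$ be the power of two in $[10k,20k)$. Put $\mu=2^{-11}\Delta^{-2}$ and $\Gamma=\mu/111$.

### 3.1 The Construction

**Step (I): Storing Bits.** We start from sparse parity checks that detect every small set of errors.

**Lemma 4 (Parity Checks).** For each $j\ge0$ there is a list $\mathcal Q_j$ of at most $5\cdot2^j/\Delta$ subsets of $\{\pm1\}^j$, each of size $\Delta$, with two properties. Every point lies in at most five of the subsets. Every set $E$ with $|E|\le\mu2^j$ meets at least $|E|$ of them in exactly one point.

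The proof is in Appendix A.1. Call $c:\{\pm1\}^k\to\{\pm1\}$ a *codeword* if
$$\prod_{u\in Q}c(l_1,\dots,l_{k-j},u)=1$$
for all $0\le j<k$, all prefixes $(l_1,\dots,l_{k-j})$ and all $Q\in\mathcal Q_j$. These conditions are at most $5kN/\Delta\le N/2$ homogeneous linear equations over $\mathbb F_2$. Hence there is a set $I$ of $N/2$ positions on which codewords realize every sign pattern.

Let $\Omega=\{\pm1\}^{k/2}\times I$ be the set of *addresses*, so that $|\Omega|=t^3/2$. Fix any $\omega:\Omega\to\{\pm1\}$. For each $i\in\{\pm1\}^{k/2}$, choose a codeword $c_i$ with $c_i(l)=\omega(i,l)$ for all $l\in I$.

Take masks $r_i\in\{\pm1\}^N$, and let $Y$ be the $t\times2N$ matrix with rows $Y_i=(r_i,r_ic_i)$, where the product is entrywise. For independent uniform masks and $i\ne i'$, each half of $\langle Y_i,Y_{i'}\rangle$ is a sum of $N$ independent signs. By Hoeffding's inequality and a union bound, we can fix the masks so that
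$$|\langle Y_i,Y_{i'}\rangle|\le C\sqrt{kN}\qquad(i\ne i').\tag{6}$$

Let $H$ be the $t\times t$ Hadamard matrix $H_{U,i}=\prod_{u\in U}i_u$, indexed by $U\subseteq\{1,\dots,k/2\}$. Put $P=HY/(2N)$. Since $H^\top H=tI$,
$$\frac1t\sum_UH_{U,i}(Pz)_U=\frac{\langle Y_i,z\rangle}{2N},\qquad \|P\|_F=\frac1{\sqrt2},\qquad \|P\|_1\le\sqrt{2tN}\,\|P\|_F=t^{3/2}.\tag{7}$$

**Step (II): Checking a Witness.** A *witness* for the address $(i,l)$ is a real vector made of the blocks below. Its length is at most $5N$.

| Block | Length | Intended value | Conditions attached to the block |
|---|---|---|---|
| $\chi$ | $t$ | $H_{\cdot,i}$ | $\chi_U=\prod_{u\in U}i_u$ for each $U$ |
| $z=(z',z'')$ | $2N$ | $Y_i$ | none |
| $\pi^k$ | $N$ | $c_i$ | $\pi^k_u=z'_uz''_u$ for each $u$ |
| $\pi^j$, $0\le j<k$ | $2^j$ | $c_i(l_1,\dots,l_{k-j},\cdot)$ | $\pi^j_u=\pi^{j+1}_{(l_{k-j},u)}$ for each $u$, and $\prod_{u\in Q}\pi^j_u=1$ for each $Q\in\mathcal Q_j$ |

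We also attach the condition $\pi^0=1$ to the block $\pi^0$.

A *test* is a penalty $\operatorname{dist}(\lambda,Z)$, where $\lambda$ is a linear form in the address and the witness, and $Z$ is a finite set of integers. We turn each condition into a test.

- For a condition on a product of signs, including $\pi^0=1$, let $\lambda$ be the sum of the variables involved.
- For the copying condition, let $\lambda=\pi^j_u+2\pi^{j+1}_{(1,u)}+4\pi^{j+1}_{(-1,u)}+8l_{k-j}$.

In both cases, $Z$ is the set of values of $\lambda$ at the sign assignments that satisfy the condition. On sign vectors the penalty is then $0$ if the condition holds and at least $1$ otherwise.

We add two further families of tests. Every witness entry $v$ has a *sign test* $\operatorname{dist}(v,\{\pm1\})$, attached to its own block. Every $U$ has a *memory test* $|(Pz)_U-\chi_U|$, attached to $\chi$.

A test attached to a block of length $M$ receives weight $1/M$. Let $\Phi$ be the weighted sum of all penalties.

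**Lemma 5 (Completeness and Soundness).** If $\omega(i,l)=1$, the intended witness has $\Phi\le\Gamma/4$. If $\omega(i,l)=-1$, every real witness has $\Phi>\Gamma$.

**Step (III): Realization as a Network.** The address becomes the clean input, and the witness becomes the perturbation.

**Lemma 6 (Robust Shattering).** Let $d\ge6N$. There are a number $\gamma_0\asymp\varepsilon N^{-1/p}k^{-5}$ and points $(x_\nu)_{\nu\in\Omega}$ with $\|x_\nu\|_2\le C\varepsilon k^6$ that have the following property. For every $\omega:\Omega\to\{\pm1\}$, some two-layer ReLU network $f$ of width $O(kN)$, with spectral norms at most $1$ and $\ell_1$ norms at most $t$, satisfies
$$\min_{\|\delta\|_p\le\varepsilon}f(x_\nu+\delta)\ \begin{cases}\le-\gamma_0&\text{if }\omega(\nu)=1,\\ \ge\gamma_0&\text{if }\omega(\nu)=-1.\end{cases}$$

### 3.2 Proof of Lemma 5

Suppose $\omega(i,l)=1$. The intended witness has zero penalty on every test except the memory tests. By (6), these contribute
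$$\frac1t\Big\|H\Big(\frac{YY_i}{2N}-e_i\Big)\Big\|_1\le\Big\|\frac{YY_i}{2N}-e_i\Big\|_2\le C\sqrt{k/t}.$$
This is at most $\Gamma/4$ for large $k$.

Now suppose that some real witness has $\Phi\le\Gamma$. We show that $\omega(i,l)=1$. Round each entry to a nearest sign, and denote rounded values by bars.

*Few conditions fail.* Take an entry of a block of length $M$, and sum weight times absolute coefficient over the conditions that involve it. The result is at most $15/M$. Indeed, for an entry of some $\pi^j$, the parity checks contribute at most $5/M$, its own defining condition $1/M$, the copying condition of the next shorter block at most $8/M$, and the condition $\pi^0=1$ at most $1/M$. For entries of $\chi$ and $z$, the sums are $1/M$ and $2/M$.

Rounding moves each entry by exactly the penalty of its sign test. Hence the conditions violated by the rounded witness have total weight at most $15\Phi$.

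*The longest block is nearly correct.* The conditions on $\chi$ give
$$t^{-1}\|\chi-H_{\cdot,i}\|_1\le\Phi+2\cdot15\Phi=31\Phi .$$
By the memory tests and (7), $\langle Y_i,z\rangle/(2N)\ge1-32\Phi$. By the sign tests, $\langle Y_i,\bar z\rangle/(2N)\ge1-33\Phi$. So $\bar z$ differs from $Y_i$ in at most $33\Phi N$ entries.

Let $e_j$ be the fraction of entries in which $\bar\pi^j$ differs from its intended value. A wrong entry of $\bar\pi^k$ requires a wrong entry of $\bar z$ or a violated condition. Therefore $e_k\le48\Phi$.

*Errors do not accumulate.* Suppose $e_{j+1}\le48\Phi$. A wrong entry of $\bar\pi^j$ either copies a wrong entry of $\bar\pi^{j+1}$ or violates its copying condition. Thus
$$e_j\le2e_{j+1}+15\Phi\le111\Phi\le\mu .$$
By Lemma 4, at least $e_j2^j$ sets in $\mathcal Q_j$ contain exactly one wrong entry. Each of these gives a violated condition of weight $2^{-j}$. Hence in fact $e_j\le15\Phi$.

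By induction $e_0<1$, so $\bar\pi^0=c_i(l)$. The condition $\pi^0=1$ has weight $1>15\Phi$, so the rounded witness satisfies it. Thus $\omega(i,l)=c_i(l)=1$. ∎

### 3.3 Proof of Lemma 6

For $Z=\{\zeta_1<\dots<\zeta_s\}$,
$$\operatorname{dist}(\lambda,Z)=(\zeta_1-\lambda)_++(\lambda-\zeta_1)_++2\sum_{j=2}^s\Big[(\lambda-\zeta_j)_+-\Big(\lambda-\frac{\zeta_{j-1}+\zeta_j}2\Big)_+\Big].$$
Append to the address a coordinate equal to $1$, which supplies the thresholds. A memory test then uses two ReLU units. Every other test uses $O(k)$ units, each with incoming $\ell_1$ norm $O(k)$ and outgoing coefficient at most $2$ in absolute value.

Split each weight $1/M$ into a factor $M^{-1/2}$ on the incoming side and the same factor on the outgoing side. With one more unit for a constant, we obtain matrices $V_1,V_2$ such that
$$V_2\big(V_1(1,i,l,\text{witness})\big)_+=\Phi-\Gamma/2 .$$

There are $k+3$ blocks. A block of length $M$ carries at most $4M$ tests, and the sum of $\sqrt M$ over all blocks is $O(t)$. By (7), the two copies of $t^{-1/2}P$ in $V_1$ contribute $O(t)$ to its $\ell_1$ norm and $O(1)$ to its Frobenius norm. So, for an absolute constant $C_1\ge1$,
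$$\|V_1\|_1\le C_1k^2t,\qquad\|V_1\|_F\le C_1k^2,\qquad\|V_2\|_1\le C_1kt,\qquad\|V_2\|_F\le C_1k .$$

Put
$$\kappa=\varepsilon(5N)^{-1/p},\qquad\gamma_0=\frac{\kappa\Gamma}{4C_1^2k^3},\qquad b=\frac{\kappa\varepsilon\sqrt{2k}}{\gamma_0}.$$
For $\nu=(i,l)$, let $x_\nu$ equal $b\cdot(1,i,l)$ on the address coordinates and $0$ elsewhere. There are at most $2k$ address coordinates, so $\|x_\nu\|_2\le b\sqrt{2k}\le C\varepsilon k^6$.

Let $W_2=V_2/(C_1k)$. Let $W_1$ be $V_1/(C_1k^2)$ with its address columns multiplied by $\kappa/b\le1$. Both matrices satisfy the required norm bounds.

If $\delta$ vanishes on the address coordinates, homogeneity gives
$$f(x_\nu+\delta)=\frac{4\gamma_0}{\Gamma}\Big(\Phi-\frac\Gamma2\Big),$$
where $\Phi$ is evaluated at the witness part of $\delta/\kappa$. Perturbing the address coordinates changes $f$ by at most $(\kappa/b)\varepsilon\sqrt{2k}=\gamma_0$.

If $\omega(\nu)=1$, take $\delta$ to be $\kappa$ times the intended witness. Then $\|\delta\|_p\le\varepsilon$, and Lemma 5 gives $f\le-\gamma_0$. If $\omega(\nu)=-1$, Lemma 5 gives $f\ge2\gamma_0-\gamma_0$ for every admissible $\delta$. ∎

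## 4 Covering Number of Adversarial Function Classes

Replacing $s_i$ by $\min\{s_i,a_i\}$ leaves the class unchanged and does not increase either bound in Theorem 2. After rescaling the weights, activations and loss, we may therefore assume
$$\rho=\rho_i=s_i=1,\qquad a_i\ge1 .$$
The range of the loss plays no role below. Put $S=\sum_ia_i^{2/3}$, so that $\mathcal A=S^{3/2}$. Also put $\bar p=\max\{p,4\}$ and $\beta=\frac12+\frac1{\bar p}$.

### 4.1 The Covering Bounds

**Step (I): Images of the Attack Ball.**

**Lemma 7.** The family $\{W\mathbb B_p^d:W\in\mathbb R^{m\times d},\ \|W\|_1\le1\}$ has an $\eta$-cover for $d_H$ of log-cardinality
$$\tilde{\mathcal O}\Big(\eta^{-2}\min\{d,\eta^{-1/\beta}\}^{1/2-2/\bar p}\Big).$$

The proof relies on the following column reduction, proved in Appendix A.2.

**Lemma 8 (Discarding Columns).** Suppose $\|W\|_1\le1$ and $W$ has $M\ge C$ nonzero columns. Then there is a matrix $W'$ with $\|W'\|_1\le1$ and at most $7M/8$ nonzero columns such that
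$$d_H(W\mathbb B_p^d,W'\mathbb B_p^d)\le CM^{-\beta}\ln^2M .$$

**Step (II): The Remaining Layers.**

**Lemma 9.** Fix an admissible $W_1$ and let $0<\eta\le\tilde B$. The networks with first layer $W_1$ have an $\eta$-cover, in the supremum norm on $\tilde B\,\mathbb B_2^d$, of log-cardinality $\tilde{\mathcal O}(\mathcal A^2\tilde B/\eta)$.

**Step (III): Dudley's Integral.** In Section 5 we center the class and integrate the two bounds.

### 4.2 Proof of Lemma 7

For $\eta\ge1$ the single set $\{0\}$ is a cover, so let $\eta<1$. Put
$$M=\min\big\{d,\ \lceil(C\ln^2(2d)/\eta)^{1/\beta}\rceil\big\}.$$
Apply Lemma 8 until at most $M$ nonzero columns remain. The errors are dominated by a geometric series and total at most $\eta/2$. Deleting zero columns does not change the image of the unit ball, so we may now assume $W\in\mathbb R^{m\times M}$.

Round $W$ with step $\tau$. Let $v\in\{0,\pm1\}^M$ have $j$ nonzero entries. By (5), $\mathbb E\|Ev\|_2\le\sqrt\tau$. The map $E\mapsto\|Ev\|_2$ is convex and $\sqrt j$-Lipschitz. By (4), the inequality
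$$\|Ev\|_2\le\sqrt\tau+\tau j\sqrt{2\ln(8M)}$$
fails with probability at most $(8M)^{-j}$. There are at most $(2M)^j$ such vectors, so with probability at least $2/3$ it holds for all $v$ and $j$. Fix such an outcome that also has $\|\hat W\|_1\le4$.

Every $\delta\in\mathbb B_p^M$ equals $\int_0^1\operatorname{sign}(\delta)\mathbf 1\{|\delta|>s\}\,ds$, coordinatewise, and has $\|\delta\|_1\le M^{1-1/\bar p}$. Hence
$$\|E\delta\|_2\le\sqrt\tau+\tau M^{1-1/\bar p}\sqrt{2\ln(8M)} .$$
This is at most $\eta/2$ for a step with $1/\tau=\tilde{\mathcal O}(\eta^{-2}+M^{1-1/\bar p}\eta^{-1})$. The sets $\hat W\mathbb B_p^M$ then form a cover of log-cardinality $\tilde{\mathcal O}(1/\tau)$. Finally, $\eta M^\beta=\tilde{\mathcal O}(1)$ gives $M^{1-1/\bar p}\eta^{-1}=\tilde{\mathcal O}(M^{1/2-2/\bar p}\eta^{-2})$. ∎

### 4.3 Proof of Lemma 9

Let $\theta\in(0,1]$, and set $\hat W_1=W_1$ and $W_{L+1}=a_{L+1}=1$. We round $W_2,\dots,W_L$ in this order, with steps $\tau_i=\theta a_i^{1/3}/S^2$. We maintain
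$$\|\hat W_i\|_1\le4a_i,\qquad\|E_i\|_F\le2a_i^{2/3}/S .\tag{8}$$
The second inequality keeps every product of the rounded spectral norms below $e^2$.

Suppose the layers before $i$ have been rounded, and let $T$ be the image of $\tilde B\,\mathbb B_2^d$ under them. Then $\operatorname{rad}(T)\le e^2\tilde B$. Since $T$ lies in the image of a ball of radius $e^2\tilde B$ under $\sigma_{i-1}\circ\hat W_{i-1}$,
$$w(T)\le e^2\tilde B\|\hat W_{i-1}\|_F\le C\tilde Ba_{i-1}.$$

Because $\sigma_i$ acts coordinatewise, for each $z\in T$ there is a vector $\zeta$ with $\|\zeta\|_\infty\le1$ and
$$\sigma_i(\hat W_iz)-\sigma_i(W_iz)=\operatorname{diag}(\zeta)E_iz .$$
The later layers are still $1$-Lipschitz. Rounding $W_i$ therefore changes the output by at most $\sup_{z\in T,v\in V}\langle v,E_iz\rangle$, where
$$V=\{\operatorname{diag}(\zeta)W_{i+1}^\top u:\ \|\zeta\|_\infty\le1,\ \|u\|_2\le1\}.$$
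We have $\operatorname{rad}(V)\le1$. For $v\in V$, the entry $|v_j|$ is at most the Euclidean norm of column $j$ of $W_{i+1}$, so $w(V)\le a_{i+1}$.

By (3), the expected supremum is at most $C\tau_i\tilde B(a_{i-1}+a_{i+1})$. It exceeds four times this value with probability at most $1/4$. By (5), each inequality in (8) also fails with probability at most $1/4$. Choose an outcome that avoids all three events.

Since $a_i^{1/3}\le S^{1/2}$ and $\sum_{i\le L}a_i\le S^{3/2}$, the total error is at most
$$C\theta\tilde BS^{-2}\sum_{i=2}^La_i^{1/3}(a_{i-1}+a_{i+1})\le2C\theta\tilde B .$$
The logarithm of the number of rounded networks is $\tilde{\mathcal O}(\sum_ia_i/\tau_i)=\tilde{\mathcal O}(S^3/\theta)$. Taking $\theta=\eta/(2C\tilde B)$ completes the proof. ∎

## 5 Adversarially Robust Generalization

### 5.1 Proof of Theorem 1

Let $N$ be the largest power of four with $6N\le D$, and apply Lemma 6. The number of points $K=|\Omega|$ satisfies $cD^{3/2}\le K\le n$. Also $t\le\sqrt D$ and $\gamma_0\le\gamma$.

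Give every point the label $+1$. The robust loss at $x_\nu$ equals $1$ if $\omega(\nu)=1$, and is at most $1-\gamma_0/\gamma$ otherwise. Put $h_0=1-\gamma_0/(2\gamma)$. For every $u\in\mathbb R^\Omega$, choosing $\omega$ according to the signs of $u$ gives
$$\sup_{\tilde h}\sum_\nu u_\nu\big(\tilde h(x_\nu,1)-h_0\big)\ge\frac{\gamma_0}{2\gamma}\|u\|_1 .\tag{9}$$

Let the sample consist of these points, each repeated at least $\lfloor n/K\rfloor$ times. Let $nu_\nu$ be the sum of the Rademacher signs on the copies of $x_\nu$. Khintchine's inequality gives $\mathbb E\|u\|_1\ge\frac12\sqrt{K/n}$. The term containing $h_0$ has mean zero, and $\mathcal A=2^{3/2}\sqrt D/\gamma$. Hence
$$\mathcal R(\tilde{\mathcal H}_{|\mathcal S})\ge\frac{\gamma_0}{4\gamma}\sqrt{\frac Kn}\ge\frac c{\ln^5D}\cdot\frac{\varepsilon D^{1/4-1/p}\mathcal A}{\sqrt n}.$$

For the generalization gap, let $\mathcal D$ be uniform on the $K$ points. Let $u_\nu$ be $1/K$ minus the empirical frequency of $x_\nu$. Then the left side of (9) is the supremum of the gap. Each $-nu_\nu$ is a centered binomial variable with variance $v\ge n/(2K)\ge1/2$ and fourth moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|nu_\nu|\ge\sqrt{v/5}$, so again $\mathbb E\|u\|_1\ge c\sqrt{K/n}$. ∎

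Appending ReLU layers of width one and weight one does not change the ramp loss at label $+1$. So the lower bound holds at every fixed depth $L\ge2$.

### 5.2 Proof of Theorem 2

We keep the normalization of Section 4. In part (a), set $b=B$.

**Centering.** We can write
$$\tilde h(x,y)=\max\{F(z,y):z\in W_1x+\varepsilon W_1\mathbb B_p^d\},\tag{10}$$
where $F(\cdot,y)$ is $1$-Lipschitz and does not depend on $W_1$. It follows that
$$|\tilde h(x_i,y)-\tilde h(0,y)|\le\|W_1x_i\|_2\le\min\{B,a_1b\},\qquad|\tilde h(0,y)-\ell(0,y)|\le a_1\varepsilon .$$
Let $\mathcal G$ be the class of functions $\tilde h(x,y)-\tilde h(0,y)$. Since there are two labels,
$$\mathcal R(\tilde{\mathcal H}_{|\mathcal S})\le\mathcal R(\mathcal G_{|\mathcal S})+a_1\varepsilon\sqrt{2/n}.\tag{11}$$

We measure distances on a sample in root mean square. Adjoin the $n$ points $(0,y_i)$ to $\mathcal S$. An $\eta$-cover of $\tilde{\mathcal H}$ on the enlarged sample gives a $2\eta$-cover of $\mathcal G$ on $\mathcal S$. Below, let $\eta\ge a_1\varepsilon\Lambda/\sqrt n$.

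**The First Layer.** Let $X$ be the data matrix. Rounding $W_1$ with step $\tau$ gives $\mathbb E\|EX\|_F^2\le\tau a_1b^2n$. So the matrices $W_1X$ have an $\eta\sqrt n$-cover in Frobenius norm of log-cardinality $\tilde{\mathcal O}(a_1^2b^2/\eta^2)$.

By Lemma 7, the sets $\varepsilon W_1\mathbb B_p^d$ have an $\eta$-cover of log-cardinality $\tilde{\mathcal O}(a_1^2\varepsilon^2\Lambda^2/\eta^2)$. This is immediate if $d\le n^{2/3}$. Otherwise $\eta/(a_1\varepsilon)\ge\Lambda/\sqrt n=n^{-2\beta/3}$, so the minimum in Lemma 7 is at most $n^{2/3}$.

Partition the admissible matrices $W_1$ according to their approximants in both covers, and keep one matrix from each class. By (10), replacing $W_1$ by its representative moves $\tilde h$ by at most $4\eta$. The logarithm of the number of representatives is
$$\tilde{\mathcal O}\big(a_1^2(b+\varepsilon\Lambda)^2/\eta^2\big).$$

**Part (a).** For $\eta>B$, the zero function covers $\mathcal G$. For $\eta\le B$, apply Lemma 9 to each representative and use $\tilde B/\eta\le B\tilde B/\eta^2$. Thus $\mathcal G$ has entropy at most $\Theta^2/\eta^2$ at all scales $\eta\ge\Theta/\sqrt n$, for some
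$$\Theta=\tilde{\mathcal O}\big((\sqrt{B\tilde B}+\varepsilon\Lambda)\mathcal A\big)$$
that also bounds the values of $\mathcal G$ on $\mathcal S$. Apply (1) with $R=\Theta\sqrt n$, and then (11).

**Part (b).** Fix a representative $W_1$, and let $r_j$ be the $\ell_1$ norm of its $j$th row. On every perturbed sample point, hidden unit $j$ has absolute value at most $(b+\varepsilon)r_j$. It therefore suffices to cover $W_2\in\mathbb B_2^m$ in the seminorm $|v|=(b+\varepsilon)\sum_jr_j|v_j|$. By (2), this costs entropy at most $Ca_1^2(b+\varepsilon)^2/\eta^2$. We conclude as in part (a), with $\Theta=\tilde{\mathcal O}(a_1(b+\varepsilon\Lambda))$. ∎

### 5.3 Comparison with Existing Bounds

With probability at least $1-\delta_0$, the robust generalization gap is at most $2\mathcal R(\tilde{\mathcal H}_{|\mathcal S})+3\sqrt{\ln(2/\delta_0)/(2n)}$ (Yin et al., 2019). So Theorem 2 gives generalization bounds directly.

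Since $\sqrt{B\tilde B}+\varepsilon\Lambda\le2\tilde B$, part (a) is never worse than the bound of Xiao et al. (2024) in our setting, up to logarithms, and it has the same dependence on depth and norms. Moreover,
$$\sqrt{B\tilde B}+\varepsilon\Lambda\le2(B+\varepsilon)d^{1/4-1/(2p)},$$
so it halves the exponent of $d$ for every $p>2$. The lower bounds in Table 1 follow from Theorem 1 with $n=\lceil d^{3/2}\rceil$ and from Proposition 3 with $n=d^2$.

## 6 Related Work

**Codes and Proofs.** The function $\Phi$ plays the role of a verifier for a proof of proximity (Ben-Sasson et al., 2006). Lemma 4 is the usual unique-neighbor property of expander codes (Sipser and Spielman, 1996). Reaching one symbol through a chain of nested high-rate codes is an idea of Kumar and Mon (2024). Cohen and Yankovitz (2024) observed that expander checks suffice for it, because only words close to the code need to be tested. Our construction adds a way of storing $\sqrt N$ codewords at the $\ell_1$ cost of a single verifier, and of letting an adversarial perturbation retrieve them.

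**Approximation of Convex Bodies.** Lemma 8 adapts the random halving method of Talagrand (1990), developed for the zonoid approximation problem studied by Bourgain et al. (1989). We need an additive error that does not depend on the number of rows, and we need to preserve the entrywise $\ell_1$ norm.

**Rademacher Complexity.** Random rounding is a form of the Maurey argument used by Bartlett et al. (2017) and Xiao et al. (2024). In the standard setting, Shamir (2026) also uses the next weight matrix when compressing a layer with coordinatewise activations. Proposition 3 assigns a nearly orthogonal vector to each labeling, as in Feldman (2016); see Magen and Shamir (2023) for related lower bounds with Lipschitz maps.

## 7 Conclusion

For networks with bounded spectral and $\ell_1$ norms and coordinatewise activations, the factor $\sqrt d$ charged for an $\ell_\infty$ attack can be reduced to $d^{1/4}$ and no further. For two layers, a polynomial dependence on the dimension appears exactly when $p>4$. These statements concern uniform convergence over the class, and a particular training algorithm may do better.

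At depth three or more, we have not determined the exponent for $2<p<\infty$. Nor do we know whether, for $p=\infty$, the term $\sqrt{B\tilde B}$ can be replaced by $B+d^{1/4}\varepsilon$.

## Appendix A: Proof of the Technical Results

### A.1 Proof of Lemma 4

Put $M=2^j$. If $\mu M<1$, the empty list works. Otherwise $\Delta$ divides $M$. Take five independent uniformly random partitions of $\{\pm1\}^j$ into sets of size $\Delta$, and list all their parts.

Fix $E$ of size $s$, with $1\le s\le\mu M$. In each partition, reveal the parts containing the elements of $E$, one element at a time. Call a step a *collision* if its part already contains an earlier element of $E$. Given the past, a collision has probability at most $s\Delta/(M-s)\le2s\Delta/M$.

A part containing $u\ge2$ elements of $E$ accounts for $u-1\ge u/2$ collisions. So if at most $2s$ of the $5s$ steps collide, then at least $s$ parts meet $E$ exactly once. The probability that some $E$ has more collisions is at most
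$$\sum_{1\le s\le\mu M}\Big(\frac{eM}s\Big)^s2^{5s}\Big(\frac{2s\Delta}M\Big)^{2s}\le\sum_{s\ge1}(128e\Delta^2\mu)^s=\sum_{s\ge1}\Big(\frac e{16}\Big)^s<1 .\qquad∎$$

### A.2 Proof of Lemma 8

Let $r\in[1,2]$ be the exponent conjugate to $p$, and define $q\in[2,4]$ by $\frac1q+\frac1{\bar p}=\frac12$. Let $J$ index the $\lfloor M/2\rfloor$ nonzero columns $w_l$ of smallest $\ell_1$ norm. Each has $\|w_l\|_1\le2/M$. Obtain $W'$ by multiplying column $l\in J$ by $(1+\xi_l)^{1/r}$, where the $\xi_l$ are independent signs.

The two images have support functions $h(u)=\|W^\top u\|_r$ and $h'(u)=\|W'^\top u\|_r$. Their Hausdorff distance is $\sup_{u\in\mathbb B_2^m}|h(u)-h'(u)|$. Write $y=y(u)=(\langle w_l,u\rangle)_{l\in J}$. Then $\|y\|_r\le h\le1$ and $h'^r-h^r=\sum_{l\in J}\xi_l|y_l|^r$. The triangle inequality, together with $|s-1|\le|s^r-1|$ for $s\ge0$, gives
$$|h'-h|\le\min\Big\{\|y\|_r,\ \ \|y\|_r^{1-r}\Big|\sum_{l\in J}\xi_l|y_l|^r\Big|\Big\}.\tag{12}$$

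Fix $\lambda>0$, and suppose $\|y\|_r,\|y'\|_r\le\lambda$. By the mean value theorem and Hölder's inequality,
$$\big\||y|^r-|y'|^r\big\|_2\le2\|y-y'\|_q\,\big\|(|y|+|y'|)^{r-1}\big\|_{\bar p}\le4\lambda^{r-1}\|y-y'\|_q .$$
The last step uses $\bar p\ge p$ and $(r-1)p=r$. For $p=\infty$ the conclusion is immediate.

Both $\sup_{u\in\mathbb B_2^m}\|y(u)\|_q$ and $\mathbb E\|y(g)\|_q$ are at most $C(\sum_{l\in J}\|w_l\|_2^q)^{1/q}\le CM^{-\beta}$. Apply (2) to the seminorm $\|y(\cdot)\|_q$. It shows that the set $\{|y(u)|^r:u\in\mathbb B_2^m,\ \|y(u)\|_r\le\lambda\}$ satisfies the hypothesis of (1) with $R=C\lambda^{r-1}M^{-\beta}$. Therefore
$$\mathbb E\sup_{u\in\mathbb B_2^m:\ \|y(u)\|_r\le\lambda}\Big|\sum_{l\in J}\xi_l|y_l(u)|^r\Big|\le C\lambda^{r-1}M^{-\beta}\ln M .$$

Use the first bound in (12) when $\|y\|_r\le1/M$. Use the second on each of the $O(\ln M)$ dyadic ranges $\lambda/2<\|y\|_r\le\lambda$ that remain. This gives
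$$\mathbb E\,d_H(W\mathbb B_p^d,W'\mathbb B_p^d)\le CM^{-\beta}\ln^2M .$$

Now consider three events.

- The distance is at most eight times this bound. This has probability at least $7/8$.
- At least $M/8$ columns become zero. This has probability at least $7/8$ for large $M$.
- $\sum_{l\in J}\xi_l\|w_l\|_1\le0$. This has probability at least $1/2$, and it implies $\|W'\|_1\le\|W\|_1$ because $(1+\xi_l)^{1/r}\le1+\xi_l$.

Some choice of signs lies in all three. ∎

### A.3 Proof of Proposition 3

Put $d_0=\lfloor d/2\rfloor$, $R=\varepsilon d_0^{1/2-1/p}$, $m=\lceil dR^2/\varepsilon^2\rceil\le d^2$ and $K=\lfloor m/20\rfloor$. By Hoeffding's inequality and a union bound, there are vectors $v_\omega\in\{\pm m^{-1/2}\}^m$, indexed by $\omega\in\{\pm1\}^K$, whose pairwise inner products have absolute value at most $1/2$.

Choose distinct $x_1,\dots,x_K\in\{0,2\varepsilon\}^{\lceil\log_2K\rceil}$. Place them on address coordinates disjoint from the first $d_0$ coordinates, and set all other coordinates to zero.

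Let $W_1$ send $x$ to $(\zeta,x^{\rm addr})$, where $\zeta=d_0^{-1/2}\sum_{l\le d_0}x_l$ and $x^{\rm addr}$ is the address part of $x$. Let $W_2$ send $(\zeta,x^{\rm addr})$ to $(\varepsilon\zeta v_\omega/R,\ x^{\rm addr})$. Both have spectral norm at most $1$ and $\ell_1$ norm $O(\sqrt d)$. Let $W_3=e_1^\top$, let $\sigma_1$ and $\sigma_3$ be identities, and put
$$\sigma_2(z)=\big(\varepsilon/2-\operatorname{dist}(z,Q)\big)_+\,e_1,\qquad Q=\{(\varepsilon v_{\omega'},x_{\nu'}):\omega'_{\nu'}=1\}.$$
This map is $1$-Lipschitz, vanishes at $0$, and does not depend on $\omega$. Use the loss $\min\{1,2|f|/\varepsilon\}$, so that $\mathcal A=O(\sqrt d/\varepsilon)$.

If $\omega_\nu=1$, the perturbation equal to $\varepsilon d_0^{-1/p}$ on the first $d_0$ coordinates gives $\zeta=R$. It sends $x_\nu$ to a point of $Q$, so the robust loss is $1$.

If $\omega_\nu=-1$, every point of $Q$ has $\nu'\ne\nu$ or $\omega'\ne\omega$. Its distance from the image of any perturbation of $x_\nu$ is at least $\varepsilon$ in the first case and at least $\sqrt3\,\varepsilon/2$ in the second. So the robust loss is $0$.

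Repeating the points as in Section 5.1 gives
$$\mathcal R(\tilde{\mathcal H}_{|\mathcal S})\ge\tfrac14\sqrt{K/n}\ge c\,d^{1/2-1/p}\varepsilon\mathcal A/\sqrt n .\qquad∎$$
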